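# Source Seeking Among Nonconvex Planar Obstacles With Order-Optimal Path Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—A point robot must approach the minimizer of an unknown signal in a bounded planar environment. The obstacles are unknown, have piecewise-analytic boundaries, and need not be convex. The robot takes point samples of the signal with bounded errors, follows walls in steps of fixed length, and knows its displacement only within small discs. It has no gradient, global position, compass, or marker. We give a deterministic algorithm that comes within distance $\alpha$ of the source along a path of length $O(L+P)$, where $L$ is the initial distance to the source and $P$ is the total perimeter of the obstacles near the initial sublevel set. The result covers every convex signal whose unique minimizer lies in the free space, and a class of quasiconvex signals. It requires $\alpha$ to be small relative to the size and spacing of the obstacles, and the step and the errors to lie below an explicit threshold. The constants in the length bound are absolute, and its order is optimal in the worst case. The bound previously conjectured for this problem multiplies each perimeter by a number of local extrema of the signal. Our result removes that factor.**

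***Index Terms*—Bug algorithms, derivative-free optimization, mobile robots, path length, source seeking.**

## I. Introduction

A robot that looks for the source of a signal without position information faces two difficulties. Away from obstacles, it must find a descent direction from scalar readings, although the signal may have kinks and narrow valleys. Along an obstacle, it must decide when to leave the wall without being told that it has gone all the way around. If it leaves too early, it may meet the same obstacle many times.

Ramírez-Llanos and Martínez [1] addressed this problem by combining wall following with fixed-step simultaneous perturbation stochastic approximation (SPSA). Their main result [1, Theorem 3] asserts that, for a convex signal with a unique minimizer, the robot reaches a small ball containing the source with probability one. It does not bound the distance traveled. We show that a different algorithm reaches such a ball on every run, along a path whose length has the best possible order.

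### A. Literature Review

Let $L$ be the initial distance to the target and $c_O$ the perimeter of an obstacle $O$. If the robot knows its own coordinates and those of the target, the Bug1 algorithm of Lumelsky and Stepanov [2] travels at most $L+\frac32\sum_O c_O$.

The I-Bug algorithm of Taylor and LaValle [3] needs neither coordinates nor odometry, but its robot senses the direction of the gradient. For radially symmetric signals, it travels at most

$$L+\sum_O n_O\,c_O, \tag{1}$$

where $n_O$ counts the local optima of the signal on $\partial O$ from which motion toward the source is unblocked. The number $n_O$ is not bounded in terms of $L$ and $c_O$. Convergence for a class of asymmetric signals is also proved in [3].

Gradient-free source seeking by stochastic approximation is studied in [1], [4], and [5]. In [1, Remark 4], it is conjectured that the expected path length without gradients obeys a bound similar to (1). Angélico *et al.* [6] prove collision-free convergence from scalar readings for strongly convex signals and sufficiently curved convex obstacles.

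We use three ideas from other areas. First, our motion in free space approximates the ball-proximal method of Gruntkowska *et al.* [7], which repeatedly minimizes a function over a ball. Second, uninterrupted descent curves and proximal sequences have length at most a constant times their diameter [8]–[10]. Lemma 1 is a planar version of this fact that allows arbitrary jumps. As in [11], its proof bounds the variation one direction at a time. Third, Fraenkel and Simpson [12] bounded the number of distinct squares in a word by using the fact that whatever occurs in one half of a square also occurs in the other. Lemma 2 applies this observation to approximate repetitions in the signal.

### B. Statement of Contributions

Theorem 1 bounds the path length by an absolute constant times $L+P$, where $P\le\sum_O c_O$. The signal must satisfy Assumption 1, which admits every convex function with a unique minimizer. The accuracy, step size, and measurement errors must be small in the sense of Assumption 2. Compared with (1), the bound has no factor $n_O$ and needs no gradient, symmetry, smoothness, or exact readings. We know of no earlier bound of this form for general convex signals, even for a robot that knows its position. Proposition 2 shows that its order is optimal.

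The main algorithmic idea is to leave a wall once the recent readings have repeated. In the radially symmetric setting of [3], with a wall odometer added, this rule replaces (1) by $L+6\sum_O c_O$ (Proposition 1).

These gains have a price. Our robot stores the readings of its current motion primitive, its step is much smaller than the final accuracy, and the constants in Theorem 1 are large. We also do not prove the conjecture for the SPSA algorithm itself, which can stall (Remark 2). No result of [1] is used below.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb D(x,r)$ for the closed disc of center $x$ and radius $r$. The length of an interval, or of a finite union of arcs, is denoted by $|\cdot|$. The source is $p^*$. For $0\le s\le\|p-p^*\|$, we write $p^{[s]}$ for the point of the segment $[p,p^*]$ at distance $s$ from $p$.

### B. Convexity and Plane Topology

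A function is *quasiconvex* if its sublevel sets are convex. A *piecewise-analytic* curve is a finite union of arcs, each analytic up to and including its endpoints. Its intersection with a circle or a segment has finitely many components.

We use the following classical fact [13, Ch. V]. If $C\subset\mathbb R^2$ is compact and connected, then every component of $\mathbb R^2\setminus C$ has a connected boundary.

### C. Approximate Squares

*Definition 1 (Approximate square):* Let $\varphi:\mathbb R\to\mathbb R$ and $\varepsilon\ge0$. An interval $I=[a,a+2b]$, with $b>0$, is an *$\varepsilon$-square of level $h$* for $\varphi$ if

1. $\varphi\ge h-\varepsilon$ on $I$;
2. $\varphi\le h+\varepsilon$ at the three *marked points* $a$, $a+b$, and $a+2b$;
3. $|\varphi(s+b)-\varphi(s)|\le\varepsilon$ for all $s\in[a,a+b]$.

## III. Problem Statement

The obstacles form a finite family of pairwise disjoint closed subsets of $\mathbb R^2$. Each obstacle $O$ is the closure of one side of a piecewise-analytic Jordan curve $\partial O$, called its *wall*, of length $c_O$. Exactly one obstacle is unbounded. The *free space* $F$ is the complement of the interiors of the obstacles. It is compact, and $\partial F$ is the union of the walls.

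The robot is a point that starts at $p_0\in F$ and must remain in $F$. Given $\alpha>0$, it must reach $\mathbb D(p^*,\alpha)$, where $p^*\in F$ is the unknown minimizer of a signal $f$. We fix a compact convex set $E$ that contains all points within distance $\alpha$ of $F$.

*Assumption 1 (On the signal):* The function $f:E\to\mathbb R$ is quasiconvex, $B$-Lipschitz, and strictly increasing along each ray from $p^*$. For some $\mu>0$,

$$f(p^{[s]})\le f(p)-\mu s\qquad\text{whenever }\|p-p^*\|\ge\alpha\text{ and }0\le s\le\alpha. \tag{2}$$

Every convex $f:\mathbb R^2\to\mathbb R$ with unique minimizer $p^*$ satisfies this assumption, with

$$\mu=\alpha^{-1}\min_{\|p-p^*\|=\alpha}\big(f(p)-f(p^*)\big)>0.$$

Indeed, if $r=\|p-p^*\|\ge\alpha$, convexity gives $f(p)-f(p^*)\ge\mu r$ and $f(p^{[s]})\le f(p)-\frac sr(f(p)-f(p^*))$. Nonconvex signals such as $-\exp(-\|p-p^*\|^2)$ also qualify.

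The robot has the following abilities.

1. It can read $f$ at its position. The error is arbitrary, but at most $\nu\ge0$ in absolute value.
2. It detects contact and can follow a wall in steps of arc length $\sigma>0$.
3. It can fix a body frame at its current position and move exactly in that frame within distance $\alpha$ of the origin. This is the body frame of [1, Sec. III], restricted to a disc. No relation between successive frames is available.

Set $\tau=\nu+B\sigma$. A reading taken within distance $\sigma$ of a point $p$ differs from $f(p)$ by at most $\tau$. The algorithm uses only the parameters $\alpha$, $\sigma$, and $\tau$.

Choose $\rho\in(0,\alpha]$ such that any two points $x,u$ of the same wall with $\|x-u\|\le\rho$ are joined by an arc of that wall inside $\mathbb D(x,\alpha)$. Such a $\rho$ exists because the parametrization of a Jordan curve by a circle and its inverse are uniformly continuous. Let $\Lambda=\log_2(\max_O c_O/\alpha)$.

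*Assumption 2 (On the accuracy, step size, and errors):* Distinct obstacles are more than $2\alpha$ apart, every wall has diameter greater than $2\alpha$, and

$$\tau\le\mu\,\min\Big\{\frac{\rho}{10},\ \frac{\alpha}{10^6\Lambda^2}\Big\}. \tag{3}$$

For any environment and any convex signal as above, this holds if first $\alpha$, and then $\sigma$ and $\nu$, are small enough. Write $\Delta=\mu\alpha$. Since $\mu\le B$, the two assumptions imply

$$c_O>4\alpha,\qquad\Lambda>2,\qquad\sigma<\alpha,\qquad\tau\le\frac{\Delta}{4\cdot10^6},\qquad 48\Lambda^2\tau<\frac{\Delta}{100}. \tag{4}$$

Finally, let $L=\|p_0-p^*\|$. Let $P$ be the sum of $c_O$ over the obstacles within distance $2\alpha$ of the set $\{p\in E: f(p)\le f(p_0)\}$.

## IV. Proposed Algorithm

The algorithm is built from two motion primitives.

**$U_{\rm sur}$ (survey).** Let $x$ be the current position, called the *center*. Let $K=\mathbb D(x,\alpha)$, and let $R$ be any radius of $K$. The set

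$$\Gamma=(\partial F\cap K)\cup\big((\partial K\cup R)\cap F\big)$$

is a finite graph. We choose its vertices so that they include $x$, and so that the interior of each edge is contained in or disjoint from each of $\partial F$, $\partial K$, and $R$. Let $\Gamma_x$ be the component of $\Gamma$ containing $x$. Lemma 3 shows that it meets $\partial K$.

The robot traverses $\Gamma_x$ depth first. It takes a reading at each vertex and after each step of length $\sigma$ along an edge. Let $w$ be a sample point on $\partial K$ with the lowest reading $y_{\rm circ}$. Let $w'$ be a sample point on $\partial F$ with the lowest reading $y_{\rm wall}$, where $y_{\rm wall}=\infty$ if there is no such point. The survey is *clear* if

$$y_{\rm circ}<y_{\rm wall}-2\tau,$$

and *blocked* otherwise. The robot then moves along a simple path in $\Gamma_x$, to $w$ if the survey is clear and to $w'$ if it is blocked. Each edge is used at most three times, and $3(2\pi+1)<22$. Hence

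$$\alpha\le\text{length of the survey}\le22\alpha+3|\partial F\cap K|. \tag{5}$$

**$U_{\rm wall}(\ell)$ (wall search).** The robot follows the wall in steps of length $\sigma$, with the obstacle on its right. It records readings $y_0,y_1,\dots$, beginning at its starting point. It stops at the first index $t$ for which some integer $q$ satisfies

$$\max\{t/3,\ \ell/\sigma\}\le q\le t/2, \tag{6}$$

$$|y_i-y_{i-q}|\le2\tau\qquad\text{for }t-q\le i\le t, \tag{7}$$

$$y_t\le y_i+2\tau\qquad\text{for }0\le i\le t. \tag{8}$$

Thus the robot stops near its lowest reading, once at least two thirds of its record consist of one pattern seen twice. This may happen long before it completes a lap. We will show that such premature stops have a small total cost.

**Algorithm 1: Source seeking by surveys and repetitions.**

1. Set $\ell=0$.
2. Execute $U_{\rm sur}$.
3. If the survey is clear, go to Step 1.
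4. Add the length of the survey to $\ell$.
5. Execute $U_{\rm wall}(\ell)$, and then add its length to $\ell$.
6. Go to Step 2.

An *iteration* is either a clear survey, or a blocked survey together with the wall search that follows it. The points at which iterations begin and end are called *stations*.

## V. Two Length Estimates

This section proves two supporting lemmas. The first will control the motion in free space, and the second the motion along walls.

*Lemma 1 (Length of an interrupted descent):* Let $z_0,\dots,z_N,p^*\in\mathbb R^2$, and write $z_k-z_{k-1}=u_k+e_k$ for $1\le k\le N$. Suppose that, for each such $k$,

$$u_k^\top(p-z_k)\ge0\qquad\text{for all }p\in\{z_k,\dots,z_N,p^*\}. \tag{9}$$

Then

$$\sum_{k=1}^N\|u_k\|\le76\|z_0-p^*\|+95\sum_{k=1}^N\|e_k\|.$$

*Proof:* Let $J=\sum_k\|e_k\|$. Suppose that a point $m$ satisfies $u_k^\top(m-z_k)\ge0$ and $\|m-z_k\|\le d$, where $d>0$. Then

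$$\|z_{k-1}-m\|+\|e_k\|\ge\|z_k-u_k-m\|\ge\|z_k-m\|+\frac{u_k^\top(m-z_k)}{d}. \tag{10}$$

The second inequality is trivial if $m=z_k$, and otherwise follows by projecting onto the direction of $z_k-m$. Taking $m=p^*$ shows that $\|z_k-p^*\|\le\|z_0-p^*\|+J$ for all $k$. Therefore the diameters $d_k=\operatorname{diam}\{z_k,\dots,z_N\}$ satisfy

$$d_0\le2(\|z_0-p^*\|+J). \tag{11}$$

Fix $i<N$, put $d=d_i$, and let $j>i$ be the first index with $d_j\le d/2$. It exists because $d_N=0$. We claim that

$$\sum_{i<k\le j}\|u_k\|\le19\Big(d+\sum_{i<k\le j}\|e_k\|\Big). \tag{12}$$

We have $\|u_j\|\le d+\|e_j\|$, which settles the case $j=i+1$. Otherwise, choose $a,b\in\{z_{j-1},\dots,z_N\}$ with $\|a-b\|>d/2$, and let $m=(a+b)/2$. Use orthonormal coordinates whose first axis is parallel to $b-a$, and denote coordinates by a second subscript. Until (12) is proved, sums run over $i<k<j$, and $J'=\sum\|e_k\|$.

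We first bound the first coordinates. By (9), the numbers $u_k^\top(a-z_k)$ and $u_k^\top(b-z_k)$ are nonnegative. Their mean is thus at least half of their absolute difference:

$$u_k^\top(m-z_k)\ge\tfrac12|u_k^\top(b-a)|\ge\tfrac d4|u_{k,1}|.$$

Also $\|m-z_k\|\le d$ for all $k\ge i$. Summing (10) gives

$$A:=\sum|u_{k,1}|\le4(d+J'),\qquad V:=\sum|z_{k,1}-z_{k-1,1}|\le A+J'.$$

We next bound the second coordinates. Call $k$ *rising* if $u_{k,2}>|u_{k,1}|$, and *falling* if $-u_{k,2}>|u_{k,1}|$. If $k<k'$ are consecutive rising indices, then (9) with $p=z_{k'-1}$ gives

$$z_{k'-1,2}-z_{k,2}\ge-|z_{k'-1,1}-z_{k,1}|.$$

The second coordinate changes by at most $d$ from the start of the first rising step to the end of the last. Hence

$$\sum_{k\text{ rising}}u_{k,2}\le d+V+\sum_{k\text{ rising}}\|e_k\|.$$

The symmetric bound holds for the falling indices, and all other indices satisfy $|u_{k,2}|\le|u_{k,1}|$. It follows that

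$$\sum\|u_k\|\le2A+2d+2V+J'\le4A+2d+3J'\le18d+19J'.$$

Adding the bound on $\|u_j\|$ proves (12).

Now start at $i=0$ and replace $i$ by $j$ repeatedly until $N$ is reached. The successive values of $d$ sum to at most $2d_0$. Thus $\sum_{k=1}^N\|u_k\|\le38d_0+19J$, and (11) completes the proof. ■

*Lemma 2 (Total length of approximate squares):* Let $\varphi$ be continuous and $c$-periodic. Let $I_1,\dots,I_n$ be $\varepsilon$-squares for $\varphi$ with levels $h_1>\dots>h_n$.

(a) If $\varepsilon=0$, then $\sum_{j<n}|I_j|\le2c$.

(b) Suppose that $\Lambda\ge\max\{2,\log_2(c/\alpha)\}$, that $|I_j|\ge2\alpha$ for all $j$, and that $h_j-h_{j+1}>6\Lambda^2\varepsilon$ for $j<n$. Then $\sum_{j<n}|I_j|\le3c$.

*Proof:* For $j<n$, we have $\varphi\ge h_j-\varepsilon>h_n+\varepsilon\ge\min\varphi$ on $I_j$. So $I_j$ contains no minimizer of $\varphi$. After translations by multiples of $c$, the intervals $I_1,\dots,I_{n-1}$ therefore lie in one interval of length $c$. Call this family $\mathcal A_0$.

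Consider any finite family of $\varepsilon'$-squares whose levels differ pairwise by more than $2\varepsilon'$. A member $I$ cannot contain a marked point of a member $I'$ of lower level. Hence $I$ is either disjoint from $I'$ or lies in the interior of one half of $I'$. We call this the *nesting property*. It implies that the members that are maximal under inclusion are pairwise disjoint, and that every other member lies in one half of a maximal member.

We *fold* such a family as follows. For each maximal member $[a,a+2b]$, translate by $-b$ all members that lie in its second half. Then delete the maximal members. Each translation changes the values of $\varphi$ by at most $\varepsilon'$. The remaining intervals are therefore $3\varepsilon'$-squares, with unchanged lengths and levels. They lie in the first halves of the deleted intervals, so the measure of the union has at least halved.

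Let $\mathcal A_{i+1}$ be obtained by folding $\mathcal A_i$, for as long as the nesting property holds. Then $\mathcal A_i$ consists of $3^i\varepsilon$-squares, and its union has measure at most $2^{-i}c$. The members deleted from $\mathcal A_i$ are disjoint. Hence all deleted members together have length at most $\sum_i2^{-i}c\le2c$.

In case (a), we can fold until the family is empty, which proves the claim.

In case (b), let $r=\lceil\log_2\Lambda\rceil$. Since $3^r\le3\Lambda^2$, the nesting property holds for $\mathcal A_0,\dots,\mathcal A_r$. The members of $\mathcal A_r$ that contain a given point form a chain. Their lengths lie in $[2\alpha,c]$ and at least double along the chain, so there are at most $\Lambda$ of them. The total length of the members of $\mathcal A_r$ is thus at most $\Lambda2^{-r}c\le c$. Adding the deleted members gives $3c$. ■

## VI. Convergence and Path Length in Environments With Obstacles

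Assumptions 1 and 2 are in force in Lemmas 3–6. We analyze each primitive, then a run of blocked iterations, and then the whole algorithm.

*Lemma 3 (Points covered by a survey):* Let $C$ be the component of $K\cap F$ that contains the center $x$. Then $\Gamma_x$ meets $\partial K$, and

$$C\cap(\partial K\cup\partial F)\subset\Gamma_x\subset C.$$

*Proof:* The second inclusion follows from $\Gamma\subset K\cap F$.

Let $W$ be the unbounded component of $\mathbb R^2\setminus C$. A point of $C$ that is interior to both $K$ and $F$ is interior to $C$. Hence $\partial W\subset C\cap(\partial K\cup\partial F)\subset\Gamma$. By Section II-B, $\partial W$ lies in a single component $\Gamma'$ of $\Gamma$. Since $W$ contains the exterior of $K$, we have $C\cap\partial K\subset\partial W\subset\Gamma'$.

No wall is contained in $K$, because its diameter exceeds $2\alpha$. Any point of $C\cap\partial F$ is therefore joined to $\partial K$ by a wall arc inside $K$. This arc lies in $C\cap\Gamma$, so the point belongs to $\Gamma'$.

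Finally, follow $R$ from $x$ to its first point on $\partial K\cup\partial F$. This segment lies in $C\cap\Gamma$. Hence $\Gamma_x=\Gamma'$, and this component meets $\partial K$. ■

*Lemma 4 (Outcome of a survey):* Suppose that $\|x-p^*\|>\alpha$. Let $z$ minimize $f$ over the whole disc $K$, ignoring obstacles.

(a) We have $\|z-x\|=\alpha$ and $f(z)\le f(x)-\Delta$. Moreover, $(z-x)^\top(p-z)\ge0$ for every $p\in E$ with $f(p)\le f(z)$.

(b) If the survey is clear, then $f(w)\le f(z)+2\tau$. If also $\|w-p^*\|\ge\alpha$, then $\|w-z\|\le\alpha/1000$.

(c) If the survey is blocked, then $f(w')\le f(x)+4\tau$.

(d) If $x\in\partial O$ and $f(x)\le\min_{\partial O}f+4\tau$, then the survey is clear.

*Proof:* (a) Since $p^*\notin K$, any interior point of $K$ can be moved toward $p^*$ within $K$, which strictly lowers $f$. The convex set $\{f\le f(z)\}$ thus misses the interior of $K$. A line separating the two sets passes through $z$, so it is the tangent to $K$ at $z$. By (2), $f(z)\le f(x^{[\alpha]})\le f(x)-\Delta$.

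For (b) and (c), we claim that every $v\in C$ satisfies

$$y_{\rm circ}\le f(z)+\tau\qquad\text{or}\qquad y_{\rm wall}\le f(v)+\tau. \tag{13}$$

If $[v,z]\subset F$, then $z\in\Gamma_x$ by Lemma 3, which gives the first alternative. Otherwise, the first point of $[v,z]$ on $\partial F$ lies in $C$, and hence in $\Gamma_x$. By quasiconvexity, its value is at most $f(v)$. This gives the second alternative.

(b) Take $v=w$ in (13). The second alternative would give $y_{\rm wall}\le y_{\rm circ}+2\tau$, which is false for a clear survey. Hence $f(w)\le y_{\rm circ}+\tau\le f(z)+2\tau$.

Now let $\|w-p^*\|\ge\alpha$ and $s=2\tau/\mu\le\alpha$. By (2), $f(w^{[s]})\le f(z)$. Part (a) then gives $(z-x)^\top(z-w)\le\alpha s$. Since $w$ and $z$ both lie on $\partial K$, (4) yields

$$\|w-z\|^2=2(z-x)^\top(z-w)\le4\alpha\tau/\mu\le10^{-6}\alpha^2.$$

(c) Take $v=x$ in (13), and use $y_{\rm wall}\le y_{\rm circ}+2\tau$. Either alternative gives $y_{\rm wall}\le f(x)+3\tau$, so $f(w')\le f(x)+4\tau$.

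(d) Let $m=\min_{\partial O}f$ and $x'=x^{[\rho]}\in K$. By (2) and (3),

$$f(z)\le f(x')\le f(x)-\mu\rho\le m-6\tau.$$

The convex set $\{f<m\}$ misses $\partial O$ and contains $p^*\in F$, so it misses $O$. In particular, $[x',z]$ misses $O$.

Let $u$ be the last point of $[x,x']$ in $O$. Then $u\in\partial O$ and $\|u-x\|\le\rho$, so a wall arc inside $K$ joins $x$ to $u$. No other obstacle meets $K$. This arc, followed by $[u,x']$ and $[x',z]$, therefore lies in $K\cap F$. Thus $z\in C$, and Lemma 3 gives $y_{\rm circ}\le m-5\tau$. Since $y_{\rm wall}\ge m-\tau$, the survey is clear. ■

For each obstacle $O$, fix a periodic arc-length parametrization $\gamma_O:\mathbb R\to\partial O$ in the direction of wall following. Let $\varphi_O=f\circ\gamma_O$.

*Lemma 5 (Outcome of a wall search):* Suppose that $U_{\rm wall}(\ell)$ is executed on $\partial O$ with $\alpha\le\ell\le10c_O$. Then it stops after a length between $2\ell$ and $22c_O$. Let $h$ be the value of $f$ at its endpoint. Then $f\ge h-4\tau$ along the whole search. Moreover, $\varphi_O$ has an $8\tau$-square $I$ of level $h$ such that $|I|\ge2\ell$ and the search has length at most $\frac32|I|$.

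*Proof:* Write $c=c_O$, and consider $q=\lceil10c/\sigma\rceil$. Samples whose indices differ by $q$ are less than $\sigma$ apart on the wall, so (7) holds for every $t\ge2q$. Some integer $t\in[2q,2q+c/\sigma]$ has its sample within $\sigma$ of a minimizer of $f$ on $\partial O$. This $t$ satisfies (6) and (8). Hence the search stops after a length of at most $21c+2\sigma\le22c$.

Now let $t$ and $q$ be the values with which it actually stops. Let $s_i=s_0+i\sigma$ be the parameters of the samples. Every $s\in[s_0,s_t]$ is within $\sigma$ of some $s_i$, so (8) gives

$$\varphi_O(s)\ge y_i-\tau\ge y_t-3\tau\ge h-4\tau.$$

In the same way, (7) gives $|\varphi_O(s)-\varphi_O(s-q\sigma)|\le4\tau$ for $s\in[s_{t-q},s_t]$. In particular, $\varphi_O\le h+8\tau$ at $s_t$, $s_{t-q}$, and $s_{t-2q}$. Thus $I=[s_{t-2q},s_t]$ is an $8\tau$-square of level $h$. Finally, (6) gives $2\ell\le|I|\le t\sigma\le\frac32|I|$. ■

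*Lemma 6 (Consecutive blocked iterations):* Consider consecutive blocked iterations that begin with $\ell=0$ and have their centers outside $\mathbb D(p^*,\alpha)$. All their wall searches take place on one obstacle $O$, and all terminate. Moreover:

(a) there are at most $3\Lambda$ iterations, and the value of $f$ at each of their stations exceeds that at the first station by at most $24\Lambda\tau$;

(b) their total length is at most $\min\{32c_O,\,2|I|\}$, where $I$ is the square that Lemma 5 gives for the last search;

(c) the first and last stations are at most $c_O$ apart.

*Proof:* A survey disc meets at most one obstacle, and a wall search ends on the wall where it began. So only one obstacle $O$ is involved. Write $c=c_O$. By (4) and (5), each survey has length between $\alpha$ and $8.5c$.

We show by induction that every search is called with $\alpha\le\ell\le10c$, so that Lemma 5 applies. This holds for the first search. A search of length at least $c$ covers the whole wall, so it ends where $f\le\min_{\partial O}f+4\tau$. By Lemma 4(d), it cannot be followed by another of the iterations under consideration. Hence any search that is so followed has length less than $c$, and was called with $\ell<c/2$. The next call has $\ell\le c/2+c+8.5c=10c$.

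(a) The value of $\ell$ at least triples between calls. So there are at most $1+\log_3(10c/\alpha)\le3\Lambda$ iterations. Each raises $f$ by at most $8\tau$, by Lemmas 4(c) and 5.

(b) The total length is the value of $\ell$ at the last call plus the length of the last search. This is at most $10c+22c$, and also at most $\frac12|I|+\frac32|I|$.

(c) The first station is within $\alpha$ of $\partial O$, and the last lies on $\partial O$. Their distance is at most $\alpha+c/2<c$. ■

*Theorem 1 (Convergence with linear path length):* In the setting of Section III, suppose that Assumption 1, on the signal, and Assumption 2, on the accuracy, step size, and errors, are satisfied. Then, for every $p_0\in F$ and all reading errors bounded by $\nu$, Algorithm 1 reaches a station in $\mathbb D(p^*,\alpha)$ along a path in $F$ of length at most

$$2\cdot10^3\,L+2\cdot10^4\,P. \tag{14}$$

If $p^*$ is more than $3\alpha$ from every wall, the robot afterwards remains in $\mathbb D(p^*,3\alpha)$.

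*Proof:* Consider any finite initial sequence of iterations whose centers all lie outside $\mathbb D(p^*,\alpha)$. Each of them terminates, by Lemma 6. We show that their total length is at most (14). Since each iteration has length at least $\alpha$, this proves the first assertion.

A *contact phase* is a maximal run of blocked iterations in this sequence. Let $x_1,\dots,x_N$ be the centers of the clear iterations, and let $w_1,\dots,w_N$ be their endpoints. Let $z_k$ minimize $f$ over $\mathbb D(x_k,\alpha)$, and set $z_0=p_0$.

*Step 1: Decrease of the signal.* We claim that, for $0\le k\le N$,

$$f(p)\le f(z_k)+\Delta/100\quad\text{at every station }p\text{ after the }k\text{th clear iteration}. \tag{15}$$

For $k=0$, this refers to all stations. Up to and including the center of the next clear iteration, or up to the end of the sequence, Lemmas 4(b) and 6(a) give $f(p)\le f(z_k)+2\tau+24\Lambda\tau$. By (4), this is at most $f(z_k)+\Delta/100$. For $k<N$, Lemma 4(a) then gives

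$$f(z_{k+1})\le f(x_{k+1})-\Delta\le f(z_k)-0.99\Delta. \tag{16}$$

So the values $f(z_k)$ decrease, and (15) follows for all later stations as well.

By (2) and (15), every center $x$ satisfies $f(x^{[\alpha/100]})\le f(p_0)$. Hence every obstacle that meets a survey disc is counted in $P$.

*Step 2: Cost of the contact phases.* Fix an obstacle $O$ on which $n\ge1$ phases take place. Let $I_1,\dots,I_n$ be the squares given by the last searches of these phases, in order of time. They are $8\tau$-squares for $\varphi_O$, each of length at least $2\alpha$. The level $h_j$ of $I_j$ is the value of $f$ at the end of the $j$th phase.

For $j<n$, that phase ends at the center $x_k$ of a clear iteration. By (15) and Lemma 4(a),

$$h_{j+1}\le f(z_k)+\Delta/100\le h_j-0.99\Delta.$$

By (4), this gap exceeds $6\Lambda^2\cdot8\tau$. Lemma 2(b) therefore gives $\sum_{j<n}|I_j|\le3c_O$.

By Lemma 6, the first $n-1$ phases have total length at most $6c_O$. The last has length at most $32c_O$ and displaces the robot by at most $c_O$. Summing over the obstacles, all contact phases together have length at most $38P$. The distances between their first and last stations sum to at most $7P$.

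*Step 3: Number of clear iterations.* Put $u_k=z_k-x_k$ and $e_k=x_k-z_{k-1}$. By Lemma 4(a) and (16), we have $\|u_k\|=\alpha$, and (9) holds.

For $k<N$, the point $w_k$ is a center in the sequence, so Lemma 4(b) gives $\|w_k-z_k\|\le\alpha/1000$. The robot passes from $w_k$ to $x_{k+1}$, and from $p_0$ to $x_1$, through at most one contact phase. Hence $\sum_k\|e_k\|\le7P+N\alpha/1000$. Lemma 1 gives

$$N\alpha\le76L+665P+0.095N\alpha,$$

and therefore

$$N\alpha\le84L+735P. \tag{17}$$

*Step 4: Cost of the clear iterations.* Let $1\le k<j\le N$. By (2) and (15), $f(x_j^{[\alpha/100]})\le f(z_k)$. By Lemma 4(a), the point $x_j^{[\alpha/100]}$ is at least $\alpha$ from $x_k$. Thus $\|x_j-x_k\|\ge0.99\alpha$.

The open discs of radius $0.495\alpha$ about the points $x_k$ are therefore disjoint. Comparing areas, any point lies in at most $\lfloor(1.495/0.495)^2\rfloor=9$ of the discs $\mathbb D(x_k,\alpha)$. By (5), the clear iterations have total length at most $22N\alpha+27P$. With Step 2 and (17), the whole sequence has length at most

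$$22(84L+735P)+27P+38P=1848L+16235P.$$

This proves (14).

*Step 5: Behavior after arrival.* Suppose that $p^*$ is more than $3\alpha$ from every wall. Let $x\in\mathbb D(p^*,2\alpha)$ be a station. Its survey stays in $\mathbb D(p^*,3\alpha)$, meets no wall, and is clear. It suffices to show that $w\in\mathbb D(p^*,2\alpha)$.

This is immediate if $\|x-p^*\|\le\alpha$ or $\|w-p^*\|<\alpha$. Otherwise, Lemma 4(a) gives $\|z-p^*\|^2\le\|x-p^*\|^2-\alpha^2\le3\alpha^2$. Lemma 4(b) then gives $\|w-p^*\|\le(\sqrt3+10^{-3})\alpha<2\alpha$. ■

*Remark 1:* The conditioning of the signal and the fine geometry of the walls enter only through condition (3). They determine how densely and how accurately the robot must sample, but they do not appear in the length bound. •

Most of the constant in (14) comes from descending a general signal without a gradient. To compare directly with (1), call a wall point *unblocked* if the segment from it to $p^*$ has an initial piece of positive length in $F$.

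*Proposition 1 (Radially symmetric signals):* Let $p^*$ be interior to $F$, and let $f$ be a continuous, strictly increasing function of $\|p-p^*\|$. Suppose that $f$ has finitely many unblocked local minima on each wall. Suppose also that the robot reads $f$ exactly and continuously, can head straight for $p^*$, recognizes unblocked local minima, and measures arc length along walls. Then it can reach $p^*$ along a path of length at most $L+6\sum_Oc_O$, where the sum is over the obstacles that it hits.

*Proof:* The robot moves toward $p^*$ as far as $F$ allows. If it is stopped, it follows the wall and records the value $\varphi(s)$ at arc length $s$. It leaves at the first $t>0$ at which three conditions hold: it is at an unblocked local minimum; $\varphi(t)=\min_{[0,t]}\varphi$; and $\varphi(s)=\varphi(s-b)$ on $[t-b,t]$ for some $b\in[t/3,t/2]$. It then repeats this procedure.

A point of $\partial O$ nearest to $p^*$ is an unblocked local minimum. The robot would pass it at some $t\in[2c_O,3c_O]$, where $b=c_O$ is admissible. So each search has length at most $3c_O$. It also yields a $0$-square $I$, and its length is at most $\frac32|I|$.

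Each search is followed by a move of positive length toward $p^*$, so the levels of these squares strictly decrease. The searches thus end at distinct unblocked local minima. Hence there are finitely many, and the robot reaches $p^*$. By Lemma 2(a), the searches on $O$ have total length at most $\frac32\cdot2c_O+3c_O=6c_O$. No search ends farther from $p^*$ than it began, so the straight moves have total length at most $L$. ■

## VII. Lower Bounds and Examples

Two elementary examples show what cannot be improved in Theorem 1. A sharper form of the first, for deterministic algorithms, is given in [2].

*Proposition 2 (Limits on path length and error tolerance):*

(a) For all $L,P\ge5\alpha$, there is an instance with these values of $L$ and $P$ in which every path from $p_0$ to $\mathbb D(p^*,\alpha)$ has length at least $(L+P)/4$. The instance satisfies Assumptions 1 and 2 when $\tau$ is small enough.

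(b) Let $r=\nu/\mu\ge2\alpha$. For every algorithm, even a randomized one, there is an instance with $f(p)=\mu\|p-p^*\|$, $L\le r$, $P=0$, and errors bounded by $\nu$, on which the expected length needed to reach $\mathbb D(p^*,\alpha)$ is at least $r^2/(6\alpha)$.

*Proof:* In both parts, the outer wall is a circle about $p_0$ so large that it is not counted in $P$.

(a) Take $f(p)=\|p-p^*\|$. Place a thin rectangle of perimeter $P$ and length $b\ge0.45P$ along the perpendicular bisector of $[p_0,p^*]$, centered at the midpoint. A path must cross the bisector at distance at least $b/2$ from the midpoint. Its length is therefore at least

$$\sqrt{L^2+b^2}-\alpha\ge\tfrac34\sqrt{L^2+b^2}\ge(L+P)/4.$$

(b) Choose $p^*$ uniformly in $\mathbb D(p_0,r)$, and return the reading $\mu\|p-p_0\|$ at each point $p$. The errors are at most $\nu$, and the path is independent of $p^*$. The $\alpha$-neighborhood of a curve of length $T$ has area at most $2\alpha T+\pi\alpha^2$. For $T=\pi r^2/(8\alpha)$, the probability of arrival within length $T$ is thus at most $1/2$. The expected length is at least $T/2\ge r^2/(6\alpha)$, and the same holds for some fixed $p^*$. ■

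By (b), a length bound $O(L+P)$ with an absolute constant forces $\nu=O(\mu\alpha)$. When $\rho$ is comparable to $\alpha$, the error tolerance in (3) is therefore optimal up to a factor $O(\Lambda^2)$.

*Remark 2:* The SPSA step of [1] can fail on a convex signal. In the notation of that paper, take $R_k=I_2$ and $\bar\delta_1=\bar\delta_2=\delta$. Let $f(p)=|p_1-3p_2|+|p_2|$, whose unique minimizer is the origin. Consider a point far from all walls with $p_1-3p_2=\delta$ and $p_2\ge\delta$. Then

$$f(p\pm\delta(1,1))=p_2+2\delta,\qquad f(p\pm\delta(1,-1))=p_2+4\delta.$$

The gradient estimate vanishes for every perturbation in $\{-1,1\}^2$, so the iterate never changes. Such points lie arbitrarily far from the source. Thus [1, Theorem 3] fails for these parameters, which is why we replace the SPSA step by a survey. •

## VIII. Conclusion

We have shown that a robot with scalar readings, wall following, and short-range odometry can approach the source of a nonsmooth convex signal among nonconvex planar obstacles along a path of length $O(L+P)$, provided that the accuracy, step size, and errors satisfy Assumption 2. This order is optimal in the worst case, and it matches the order available to a robot that knows its own coordinates and those of the source. The best constants remain open, as does the question of whether the same order is attainable with bounded memory or inexact motion.
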